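\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ham}{\mathrm{Ham}}

\begin{document}

\title{A Short Proof and a Correction of the Aggregate Service Rate Formula for Systematic Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a code records which request rates a storage system can meet when each server has limited capacity. For a set of $m\geq2$ data symbols of a systematic binary Hamming code with unit-capacity servers, Choudhary and Bhaintwal bounded the total rate by $m$ if the corresponding parity-check columns sum to zero, and by $m+1$ otherwise. This paper gives a short proof of these bounds by elementary linear algebra. The same argument yields the exact maximum over every finite field: it is $m$ if each of the $m$ columns lies in the span of the others, and $m+1$ otherwise. Consequently, the earlier assertion that the bounds are always attained is false for every redundancy $r\geq4$. We also show that, for systematic binary Hamming codes with $r\geq3$, bounds on sums of rates describe the whole region only when $r=3$.
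\end{abstract}

\begin{IEEEkeywords}
Hamming codes, service rate region, recovery sets, stopping sets, vertex cover.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} a coded storage system, a data symbol can be read from several different groups of servers. This freedom helps when some symbols are much more popular than others, but the groups overlap, and simultaneous requests compete for the same servers. The \emph{service rate region (SRR)} consists of the request rates that can be met despite this competition. Its study began with Noori et al.~\cite{noori} and Akta\c{s} et al.~\cite{aktas17}, and a general account is given in \cite{aktas21}.

Several methods for bounding the SRR are available. Kazemi et al.~\cite{comb} identified request allocations with fractional matchings, so that matchings and vertex covers give lower and upper bounds. In \cite{geom}, a sum of rates was bounded by the number of generator columns outside a hyperplane, that is, by the weight of a codeword. Alfarano et al.~\cite{dual} obtained bounds from the dual distance. Ly and Soljanin treated MDS codes in \cite{mds}, and showed in \cite{designs} that one symbol of a systematic binary Hamming code can be served at a maximum rate of $3$.

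Choudhary and Bhaintwal~\cite{CB} considered several symbols at once. Let $\I$ be a set of at least two of the $k$ data symbols of the systematic code $\Ham(r,2)$, where $r>3$. Let $\delta_\I$ be their maximum total rate, and let $\sigma_\I$ be the sum of their parity-check columns. The main theorem on these rates, \cite[Theorem~6]{CB}, makes four assertions:
\begin{itemize}
\item[(A)] $\delta_\I\leq|\I|+1$;
\item[(B)] $\delta_\I=|\I|$ if $\sigma_\I=0$;
\item[(C)] $\delta_\I=k$ if $|\I|=k$;
\item[(D)] $\delta_\I=|\I|+1$ if $\sigma_\I\neq0$ and $|\I|<k$.
\end{itemize}
The argument there describes recovery sets by dual codewords and checks a proposed vertex cover by a parity computation in two cases. Assertion (C) rests in addition on the weights of the simplex code. We know of no other proof. More recently, Yadav et al.~\cite{YCB} studied when a dual distance bound on $\delta_\I$ is attained. For $\Ham(r,2)$ that bound exceeds $|\I|+1$ whenever $|\I|<2^{r-1}$, so it does not give (A) or (B).

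We prove (A)--(C) as stated. \emph{Assertion (D) is false}, with counterexamples for every $r\geq4$, and we replace it by a necessary and sufficient condition. Both results come from Theorem~\ref{main}, which determines $\delta_\I$ for any two or more systematic symbols of a Hamming code over any finite field. Its proof takes three short paragraphs and one elementary lemma. It needs no dual codewords, no enumeration of recovery sets and no parity computation.

Two ingredients are borrowed. The plan of covering all recovery sets by $\I$ and one more node is from \cite{CB}, and the use of codeword supports as covers is from \cite[Corollary~3]{geom}. The new step is the choice of the additional node: we sum only a \emph{basis} of the columns indexed by $\I$. When this node is needed, the complement of $\I$ serves one more request, which proves equality.

Section~\ref{prelim} fixes the notation and proves the lemma. Section~\ref{hamming} begins with the main theorem, its binary case and the counterexamples to (D). Its two subsections, on which the main proof does not depend, deal with a single symbol and with the description of the whole region in \cite[Theorem~7]{CB}. Section~\ref{conclusion} contains closing remarks.

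\section{Preliminaries}\label{prelim}

Write $[n]=\{1,\ldots,n\}$, and let $e_1,\ldots,e_k$ be the standard basis of $\F_q^k$. Let $C$ be an $[n,k]$ linear code over $\F_q$. We denote the columns of a generator matrix $G$ by $g_1,\ldots,g_n$, and those of a parity-check matrix $H$ by $v_1,\ldots,v_n$. A data vector $x\in\F_q^k$ is stored as the codeword $c=xG$, with node $j$ holding $c_j=x\cdot g_j$.

Data symbol $i$ is \emph{systematic} if some column of $G$ is a non-zero multiple of $e_i$. We number the nodes so that this column is $g_i$. Then $c_i\neq0$ exactly when $x_i\neq0$. The matrix $G$ is systematic if all $k$ symbols are.

\subsection{Service Rate Region}

\begin{definition}
A set $R\subseteq[n]$ is a recovery set for symbol $i$ if $e_i\in\operatorname{span}\{g_j: j\in R\}$. Let $\mathcal{R}_i$ be the family of these sets. The service rate region $\Lambda(G)$ consists of the vectors $\lambda\in\mathbb{R}^k$ with $\lambda_i=\sum_{R\in\mathcal{R}_i}\lambda_{iR}$, where the numbers $\lambda_{iR}\geq0$ satisfy
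\begin{equation}\label{cap}
\sum_{i=1}^k\ \sum_{R\in\mathcal{R}_i:\,j\in R}\lambda_{iR}\leq1\qquad\text{for all } j\in[n].
\end{equation}
\end{definition}

Allowing only minimal recovery sets gives the same region, since passing to a subset increases no load. The region is convex and is closed under decreasing coordinates within $\mathbb{R}^k_{\geq0}$. For $\I\subseteq[k]$, put
\[
\delta_\I=\max\Big\{\sum_{i\in\I}\lambda_i:\lambda\in\Lambda(G)\Big\}.
\]
Requiring zero demand outside $\I$ does not change this number. In \cite{CB} it is written $\delta_{m_\I}$ and called the size of the maximal matching simplex.

We use the usual matching and vertex cover bounds \cite{comb}. If the symbols in $\I$ have $m$ pairwise disjoint recovery sets among them, then giving each set rate $1$ shows that $\delta_\I\geq m$. If a set $T$ meets every recovery set of every symbol in $\I$, then adding \eqref{cap} over $j\in T$ shows that $\delta_\I\leq|T|$.

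\subsection{Recovery Sets and Stopping Sets}

The following standard fact is the only lemma needed for the main theorem.

\begin{lemma}\label{meet}
A set $R$ is a recovery set for a systematic symbol $i$ if and only if it meets the support of every codeword $c\in C$ with $c_i\neq0$.
\end{lemma}
\begin{proof}
The vector $e_i$ lies outside $\operatorname{span}\{g_j:j\in R\}$ if and only if some $x\in\F_q^k$ is orthogonal to all these columns but not to $e_i$. For $c=xG$, this says that $c$ vanishes on $R$ and $c_i\neq0$.
\end{proof}

\begin{definition}
A set $T\subseteq[n]$ is a stopping set if it is a union of supports of codewords of $C$. Equivalently, each $v_j$ with $j\in T$ lies in $\operatorname{span}\{v_l:l\in T\setminus\{j\}\}$.
\end{definition}

The two forms agree because the codewords are the linear relations among the columns of $H$. The name comes from erasure decoding, where these are the stopping sets of the matrix of all parity checks; see \cite{WA} and, for binary Hamming codes, \cite[Lemma~13]{JXF}.

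\section{Aggregate Service Rates of Hamming Codes}\label{hamming}

For $r\geq2$, the Hamming code $\Ham(r,q)$ has length $n=(q^r-1)/(q-1)$ and dimension $k=n-r$. Its defining property is that every non-zero vector of $\F_q^r$ is a multiple of exactly one column of $H$.

\begin{theorem}\label{main}
Let $G$ be a generator matrix of $\Ham(r,q)$, and let $\I$ be a set of at least two systematic symbols. Then
\[
\delta_\I=\begin{cases}|\I|,&\text{if $\I$ is a stopping set},\\ |\I|+1,&\text{otherwise}.\end{cases}
\]
\end{theorem}
\begin{proof}
The singletons $\{i\}$, $i\in\I$, are disjoint recovery sets, so $\delta_\I\geq|\I|$. By Lemma~\ref{meet}, a stopping set $T\supseteq\I$ meets every recovery set of every symbol in $\I$, so $\delta_\I\leq|T|$. Taking $T=\I$ settles the first case.

If $\I$ is not a stopping set, then some $i\in\I$ lies in no codeword support contained in $\I$. By Lemma~\ref{meet}, $[n]\setminus\I$ is a recovery set for $i$. It is disjoint from the singletons, so $\delta_\I\geq|\I|+1$.

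Finally, choose $B\subseteq\I$ indexing a basis of $\operatorname{span}\{v_j:j\in\I\}$. The sum of this basis is non-zero, so
\[
\sum_{b\in B}v_b=\alpha v_t\qquad\text{for some } t\in[n] \text{ and } \alpha\neq0.
\]
Any two columns are independent, so $|B|\geq2$ and hence $t\notin B$. This relation puts each column indexed by $B\cup\{t\}$ in the span of the others, and the columns indexed by $\I\setminus B$ lie in the span of the basis. Thus $\I\cup\{t\}$ is a stopping set, and $\delta_\I\leq|\I|+1$.
\end{proof}

\begin{remark}\label{points}
In each case the proof exhibits a matching and a vertex cover of the same size, so the maximum is reached without splitting any request. In the second case, one request is served for each symbol of $\I$, together with a second request for any one chosen symbol whose column is outside the span of the other columns of $\I$.
\end{remark}

The first three parts of the next corollary contain (A), (B) and (C). The fourth is the corrected form of (D).

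\begin{corollary}\label{binary}
Let $G$ be a systematic generator matrix of $\Ham(r,2)$, $r\geq3$. Let $\I\subseteq[k]$ with $|\I|\geq2$, and put $\sigma_\I=\sum_{j\in\I}v_j$.
\begin{enumerate}
\item We have $\delta_\I\leq|\I|+1$.
\item If $\sigma_\I=0$, then $\delta_\I=|\I|$.
\item If $|\I|>2^{r-1}$, then $\delta_\I=|\I|$. In particular, $\delta_{[k]}=k$ for $r>3$.
\item We have $\delta_\I=|\I|+1$ if and only if some column indexed by $\I$ is outside the span of the others. This holds whenever $\sigma_\I\neq0$ and $|\I|\leq4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 and the equivalence in part 4 are immediate from Theorem~\ref{main}. In part 2, $\I$ is itself the support of a codeword.

In part 3, deleting one column leaves at least $2^{r-1}$ distinct non-zero vectors, too many for a proper subspace of $\F_2^r$. Hence $\I$ is a stopping set, as also noted in \cite[Remark~3]{JXF}. For $r>3$ we have $k=2^r-1-r>2^{r-1}$.

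For the last assertion, a stopping set with $\sigma_\I\neq0$ properly contains the supports of two distinct non-zero codewords. If $|\I|\leq4$, both have weight $3$ and their sum has weight $2$, contradicting the minimum distance $3$.
\end{proof}

For a systematic binary code we may take $G=[I_k\mid A]$ and $H=[A^\top\mid I_r]$. The columns $v_1,\ldots,v_k$ are then exactly the vectors of $\F_2^r$ of weight at least two.

\begin{example}\label{counter}
Let $q=2$ and $r\geq4$. Number the data symbols so that
\[
(v_1\ \cdots\ v_6)=\begin{pmatrix}1&1&0&1&0&0\\1&0&1&0&1&0\\0&1&1&0&0&1\\0&0&0&1&1&1\end{pmatrix},
\]
with $r-4$ zero rows appended. The triples $\{1,2,3\}$, $\{1,4,5\}$ and $\{2,4,6\}$ are supports of codewords. Therefore $[5]$ and $[6]$ are stopping sets, and
\[
\delta_{[5]}=5,\qquad\delta_{[6]}=6.
\]
However, $\sigma_{[5]}=v_1$ and $\sigma_{[6]}=v_1+v_6$ are non-zero, so (D) would give $6$ and $7$. By Corollary~\ref{binary}, no counterexample has fewer than five symbols.
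\end{example}

\begin{remark}
The vertex cover proposed in \cite{CB} is $\I\cup\{s\}$, where $v_s=\sigma_\I$. For $\I=[6]$ in Example~\ref{counter}, it is not a smallest cover. For $\I=[4]$ it is not a cover at all: here $s=4$, so it has four nodes, while $\delta_{[4]}=5$. Summing a basis avoids this difficulty, and so also closes a gap in the earlier proof of (A).
\end{remark}

\subsection{A Single Data Symbol}

The case $|\I|=1$, excluded from Theorem~\ref{main}, is known from \cite{designs} and \cite[Theorems~1 and~2]{CB}. We include a proof, with the same allocation as in those papers, because the next subsection uses the result.

\begin{theorem}\label{single}
Let $i$ be a systematic symbol of $\Ham(r,q)$. Apart from $\{i\}$, it has $q^{r-1}$ minimal recovery sets. Each has size $q^{r-1}-1$, and each node $j\neq i$ lies in $(q-1)q^{r-2}$ of them. Moreover, $\delta_{\{i\}}=1+q/(q-1)$.
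\end{theorem}
\begin{proof}
By Lemma~\ref{meet}, a set $R$ avoiding $i$ recovers $i$ exactly when $v_i\notin\operatorname{span}\{v_j:j\notin R\cup\{i\}\}$. Equivalently, $R$ contains
\[
R_f=\{j\neq i:f(v_j)\neq0\}
\]
for one of the $q^{r-1}$ linear forms $f$ with $f(v_i)=1$. The set $R_f$ determines $\ker f$, and hence $f$. The columns outside $\ker f$ correspond by scaling to the $q^{r-1}$ solutions of $f(v)=1$. Thus all the sets $R_f$ have size $q^{r-1}-1$, and so all are minimal. For $j\neq i$, the columns $v_i,v_j$ are independent, so exactly $q^{r-2}$ of the forms vanish at $v_j$. This proves the counts.

The sets $R_f$ share $n-1$ nodes, so their total rate is at most $(n-1)/(q^{r-1}-1)=q/(q-1)$. Giving each the rate $1/((q-1)q^{r-2})$ attains this bound, and $\{i\}$ carries one further unit.
\end{proof}

\subsection{The Whole Region of Systematic $\Ham(r,2)$}

In \cite[Theorem~7]{CB}, the bounds on sums of rates are collected into a description of the SRR, although the conclusion of that paper leaves a complete characterization open. Corollary~\ref{binary} shows that all those inequalities are valid. For $r\geq4$ they are not sufficient, even with the exact values $\delta_\I$.

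The seven columns used below represent the dual Fano matroid. This configuration, with the weights we place on it, is the classical example of a binary matroid without Seymour's sums of circuits property \cite{seymour}. No result of that theory is assumed.

\begin{theorem}\label{region}
Let $G$ be a systematic generator matrix of $\Ham(r,2)$, $r\geq3$, and let
\[
Q=\Big\{\lambda\in\mathbb{R}^k_{\geq0}:\sum_{i\in\I}\lambda_i\leq\delta_\I\text{ for all }\I\subseteq[k]\Big\}.
\]
Then $\Lambda(G)=Q$ if and only if $r=3$.
\end{theorem}
\begin{proof}
The inclusion $\Lambda(G)\subseteq Q$ holds by definition.

\textbf{Case 1: $r=3$.} Let $v_1,v_2,v_3$ be the columns of weight two, and let $v_4$ be the all-one column. By Remark~\ref{points} and Theorem~\ref{single}, $\Lambda(G)$ contains
\[
(1,1,1,2),\quad(2,1,0,1),\quad(3,0,0,0),\quad(0,0,0,3)
\]
and their images under permutations of the first three coordinates. Let $\lambda\in Q$, and assume by symmetry that $\lambda_1\geq\lambda_2\geq\lambda_3$. Corollary~\ref{binary} gives
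\[
\lambda_1+\lambda_2+\lambda_3\leq3,\qquad\lambda_1+\lambda_4\leq3,\qquad\lambda_1+\lambda_2+\lambda_4\leq4.
\]
It suffices to bound $\lambda$ coordinatewise by a convex combination of the listed points.
\begin{itemize}
\item If $\lambda_1\leq1$, use $\lambda_1(1,1,1,2)+(1-\lambda_1)(0,0,0,3)$.
\item If $\lambda_2\geq1$, use $(\lambda_1-1)(2,1,0,1)+(\lambda_2-1)(1,2,0,1)+(3-\lambda_1-\lambda_2)(1,1,1,2)$.
\item If $\lambda_1>1>\lambda_2$, choose $y\in[\lambda_2,1]$ and $z\in[\lambda_3,1]$ with $y+z=3-\lambda_1$, and use $(3-y-z,y,z,y+z)$. This point depends affinely on $(y,z)\in[0,1]^2$, and the four corners give listed points.
\end{itemize}

\textbf{Case 2: $r\geq4$.} Let $S\subseteq[k]$ index the seven columns $(1,u,0,\ldots,0)^\top$ with $u\in\F_2^3\setminus\{0\}$, and identify each index with its vector $u$. The values on $S$ of a linear form on $\F_2^3$, extended by zeros, give a codeword: a non-zero form equals $1$ on four vectors, and their sum is zero. The seven columns have rank $4$, so these eight words are all the codewords supported in $S$. Hence the stopping sets inside $S$ are the sets $S\setminus U$, with $U$ a subspace of $\F_2^3$.

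Let $L\subset S$ consist of the three non-zero vectors of a two-dimensional subspace. Put $w_j=2$ on $L$, $w_j=1$ on $S\setminus L$, and $w_j=0$ elsewhere. For distinct $i,j\in S$, some linear form is $1$ at $i$ and $0$ at $j$. By Lemma~\ref{meet}, a recovery set for $i$ therefore meets $S\setminus\{j\}$ for every such $j$, so it contains either $i$ or at least two nodes of $S$. Thus $\sum_{j\in R}w_j\geq w_i$ for all $i\in[k]$ and $R\in\mathcal{R}_i$. Adding the constraints \eqref{cap} with weights $w_j$ gives
\begin{equation}\label{weighted}
2\sum_{i\in L}\lambda_i+\sum_{i\in S\setminus L}\lambda_i\leq10\qquad\text{for all }\lambda\in\Lambda(G).
\end{equation}

Now take $\lambda_i=4/3$ on $L$, $\lambda_i=2/3$ on $S\setminus L$, and $\lambda_i=0$ elsewhere. The left side of \eqref{weighted} is $32/3$, so $\lambda\notin\Lambda(G)$.

To see that $\lambda\in Q$, write $E(\I)=\sum_{i\in\I}(\lambda_i-1)$. We always have $E(\I)\leq1$, and $E(\I)\leq0$ if $\I\not\subseteq S$. By Theorems~\ref{main} and~\ref{single}, it remains to check that $E(S\setminus U)\leq0$ for every subspace $U$. Here $E(S)=-1/3$. Also $E(S\cap U)\geq-1/3$: this is clear if $\dim U\in\{0,1,3\}$, and a two-dimensional $U$ contains a point of $L$. Subtracting gives the required inequality.
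\end{proof}

\section{Conclusion}\label{conclusion}

Any set of two or more nodes of a Hamming code becomes a stopping set after at most one node is added. This observation determines the maximum total rate of any two or more systematic symbols, over every finite field. It gives a short proof of the bounds in \cite[Theorem~6]{CB} and shows exactly when they are attained. For systematic binary Hamming codes with $r\geq4$, a description of the whole region requires inequalities with unequal non-zero coefficients, such as \eqref{weighted}. We have not determined all of them, and this is a natural problem for further work.

\end{document}
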